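# Weighted interference-free designs of optimal order for variance-based sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier Amplitude Sensitivity Test (FAST) and its extension to orthogonal arrays rely on designs that integrate exactly the harmonics involving at most $h$ of the $d$ inputs. For fixed $h$ and a fixed number of harmonics per input, such a design needs at least a constant times $d^{\lfloor h/2\rfloor}$ points. With many harmonics, the known groups and arrays have exponent $h-2$ or more. We show that $\lfloor h/2\rfloor$ is the true exponent when weights of both signs are allowed. A first explicit design has $O(d^{\lfloor h/2\rfloor})$ points. A second has $O(d^{\lfloor h/2\rfloor+\varepsilon})$ points, and the sum of its absolute weights is bounded independently of $d$. Hence, for trigonometric models of fixed degree with interactions of order at most $s$, all partial variances of order at most $t\le s$ are obtained exactly and stably from $O(d^{\lfloor (s+t)/2\rfloor+\varepsilon})$ runs. No deterministic method has an exponent below $\lfloor (s+t)/2\rfloor$. For the classic FAST, with equal weights, we reach the exponent $h-2$ for every $h\ge3$. The best exponent for equal weights remains unknown for $h\ge5$.

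**Keywords:** global sensitivity analysis, Fourier amplitude sensitivity test, interferences, orthogonal arrays, Rao bound, Behrend sets

## 1 Introduction

The Sobol' indices [19] of a model with $d$ independent inputs are normalized partial variances, and each partial variance is a sum of squared Fourier coefficients. FAST [7] and the random balance design (RBD) [20] estimate all the coefficients of interest from a single set of runs. Tissot and Prieur [21] showed that both methods apply the same estimator, on a cyclic subgroup of the torus for FAST and on an orthogonal array for RBD. They proposed to use any subgroup or array, and they computed the smallest cyclic groups free of interferences for second-order models with $d\le5$.

This paper asks how the cost of avoiding interferences grows with $d$. To separate effects of order $t$ from interactions of order $s$, a design has to integrate exactly the harmonics that involve at most $h=s+t$ inputs. Rao's argument [15] shows that this takes at least a constant times $d^{\lfloor h/2\rfloor}$ points. A greedy choice of frequencies takes $O(d^{h-1})$ points. For subgroups, the gap between these exponents is an old one in coding theory, and for large alphabets and $h\ge5$ the upper exponent has been lowered by at most one (see [23]). One can also fit the whole model, for instance on several lattices [11], but it has of the order of $d^s$ coefficients.

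We close the gap by giving the points weights of both signs. The starting point is to arrange the inputs as the leaves of a tree. The entries of a frequency vector with zero sum cancel at certain vertices, and each such vertex uses up at least two entries. Their number is therefore at most $h/2$, and it can be read from a design with $O(d)$ points. A polynomial of degree $\lfloor h/2\rfloor$ in this number removes all interferences.

Signed weights may amplify whatever part of the model has been neglected. Our main result is that the amplification can be bounded independently of $d$, at the price of a factor $d^\varepsilon$ in the number of points. The proof uses Behrend's sets without arithmetic progressions [2]. A variant of these sets also improves the classic FAST.

Section 2 fixes the notation and the estimators. Section 3 reviews the known designs and states the new ones. Section 4 derives error bounds and the minimal cost of computing partial variances, and Section 5 gives two illustrations. The longer proofs are in Appendix A.

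## 2 Background

### 2.1 Notation

We write $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$. The bracket $[\,\cdot\,]$ equals 1 if the statement it contains is true and 0 otherwise. The indicator vector of $A\subseteq\{1,\dots,d\}$ is $\mathbf 1_A$. The grid $D(q)=\{0,\frac1q,\dots,\frac{q-1}q\}^d$ is viewed as a subgroup of the torus. For $\mathbf k\in\mathbb Z^d$ let $\mathfrak u_{\mathbf k}=\{i \mid k_i\ne0\}$, and define
$$K(h,N)=\{\mathbf k\in\mathbb Z^d \mid |\mathfrak u_{\mathbf k}|\le h,\ \max_i|k_i|\le N\}.$$
The letter $C$ denotes constants that depend only on $h$ and $N$ and may change from line to line.

### 2.2 Partial variances

The inputs are independent and uniform on $[0,1]$. If $f\in L^2([0,1]^d)$ has Fourier coefficients $\mathrm c_{\mathbf k}(f)$, the partial variance of a non-empty set $\mathfrak u$ of inputs is
$$\mathrm V_{\mathfrak u}(f)=\sum_{\mathfrak u_{\mathbf k}=\mathfrak u}|\mathrm c_{\mathbf k}(f)|^2$$
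(see [21]). The Sobol' index is its ratio to the total variance.

We denote by $\mathcal P(s,N)$ the real trigonometric polynomials with spectrum in $K(s,N)$. These are the models with $N$ harmonics per input and no interaction of order higher than $s$. For any $f$, the variance left outside this class is
$$\rho_{s,N}(f)=\sum_{\mathbf k\notin K(s,N)}|\mathrm c_{\mathbf k}(f)|^2 .$$
It is small when $N$ is large and $f$ has effective dimension $s$ in the superposition sense [4].

### 2.3 Estimation

A *weighted design* is a finite set $D\subset[0,1)^d$ with real weights $w(\mathbf x)$. We write $|D|$ for its number of points, and
$$\|D\|=\sum_{\mathbf x\in D}|w(\mathbf x)|,\qquad \widehat D(\mathbf k)=\sum_{\mathbf x\in D}w(\mathbf x)\,\mathrm e(\mathbf k\cdot\mathbf x).$$
The estimators are those of [21], with $w(\mathbf x)$ in place of $1/|D|$:
$$\widehat{\mathrm c}_{\mathbf k}(f,D)=\sum_{\mathbf x\in D}w(\mathbf x)f(\mathbf x)\,\mathrm e(-\mathbf k\cdot\mathbf x),\qquad
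\widehat{\mathrm V}_{\mathfrak u}(f,D)=\sum_{\mathbf k\in K_{\mathfrak u}}|\widehat{\mathrm c}_{\mathbf k}(f,D)|^2 .$$
Here $K_{\mathfrak u}$ consists of the $(2N)^{|\mathfrak u|}$ vectors with $\mathfrak u_{\mathbf k}=\mathfrak u$ and $\max_i|k_i|\le N$. For a trigonometric polynomial $f$ we have
$$\widehat{\mathrm c}_{\mathbf k}(f,D)=\sum_{\mathbf k'}\mathrm c_{\mathbf k'}(f)\,\widehat D(\mathbf k'-\mathbf k).\tag{1}$$

**Definition 1.** *A weighted design is free of interferences up to order $(h,N)$, or $(h,N)$-free, if $\widehat D(\mathbf k)=[\mathbf k=\mathbf 0]$ for all $\mathbf k\in K(h,N)$.*

**Example 1.** The FAST design with frequencies $\boldsymbol\omega$ is the cyclic group generated by $\boldsymbol\omega/n$, with equal weights. It is $(h,N)$-free if and only if
$$\mathbf k\cdot\boldsymbol\omega\not\equiv0\pmod n\quad\text{for all }\mathbf k\in K(h,N)\setminus\{\mathbf 0\}.\tag{2}$$
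This implies criterion (25) of [21] for every frequency set whose differences lie in $K(h,N)$.

**Example 2.** An orthogonal array of strength $h$ with $q>N$ levels $0,\frac1q,\dots,\frac{q-1}q$ and equally weighted rows is $(h,N)$-free.

In both examples $\|D\|=1$.

## 3 Designs free of interferences

### 3.1 Review of known results

#### 3.1.1 Lower bound

The following form of Rao's bound makes no assumption on the weights.

**Proposition 1.** *Let $r\le d$ and $n_r=N^r\binom dr$. For any $n$ points there is $f\in\mathcal P(2r,N)$ with $0\le f\le1$ that vanishes at these points and has mean at least $1-n/n_r$. In particular, if $r=\lfloor h/2\rfloor$, every $(h,N)$-free design has at least $n_r$ points.*

*Proof.* Let $E_r$ be the set of the $n_r$ vectors with exactly $r$ non-zero entries, all in $\{1,\dots,N\}$. Among the complex polynomials with spectrum in $E_r$, those vanishing at the given points have an orthonormal basis $g_1,\dots,g_J$ with $J\ge n_r-n$.

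Set $f=n_r^{-1}\sum_j|g_j|^2$. Its spectrum lies in $E_r-E_r\subseteq K(2r,N)$ and its mean is $J/n_r$. The squared moduli of a complete orthonormal basis add up to $n_r$ at every point, so $f\le1$. An $(h,N)$-free design integrates $f$ exactly, which gives the last assertion. □

#### 3.1.2 Constructions

Choosing the frequencies in (2) one after the other gives $n=O(d^{h-1})$. Groups of higher rank are supplied by linear codes of distance $h+1$ over a prime field with $p>N$ elements (see [10]).

- BCH codes give the exponent $\lceil(h-1)(1-1/p)\rceil$. This is optimal for $N=1$, but it equals $h-1$ when $N$ is large.
- For arbitrary $N$, Yekhanin and Dumer [23] obtain $h-2+1/(h-1)$, and Dumer [9] obtains 3 for $h=5$.
- In cyclic groups, Behrend's construction gives $1+o(1)$ for $h=3$. A method of Ruzsa [17] gives $2+o(1)$ for $h=4$ (see the discussion in [5]).

To our knowledge, no design with bounded $\|D\|$ was known to approach the exponent $\lfloor h/2\rfloor$ when $h\ge5$ and $N\ge2$.

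The problem is different if one bounds the total degree $\sum_i|k_i|$, as Schaibly and Shuler [18] do. Half the total degree is then the right exponent. This follows from Bose and Chowla [3] in the trigonometric case. For algebraic polynomials it was proved with signed weights by Novak and Ritter [14], with positive weights on the cube by Kuperberg [12], and with signed weights on the sphere by Dillon [8]. Since $K(h,N)$ contains vectors of total degree $hN$, that approach only gives the exponent $\lfloor hN/2\rfloor$ here. For two-level inputs, the cost of exact Shapley values as a function of the interaction order is studied in [22].

### 3.2 Interferences revisited

#### 3.2.1 A counting identity

Consider a rooted tree whose leaves are $1,\dots,d$. For a vertex $v$, let $\mathbf 1_v$ be the indicator vector of the leaves below $v$, and let $k(v)$ be the sum of the $k_i$ over these leaves. We say that $\mathbf k$ *cancels at* $v$ if $k(v)=0$ and $k(v')\ne0$ for some child $v'$ of $v$. Let $\nu(\mathbf k)$ be the number of vertices at which $\mathbf k$ cancels.

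**Lemma 1.** *Let $\mathbf k$ have entries in an abelian group, at most $h$ of them non-zero, and let $r=\lfloor h/2\rfloor$. Then*
$$[\mathbf k=\mathbf 0]=[k(\mathrm{root})=0]\prod_{j=1}^r\Big(1-\frac{\nu(\mathbf k)}j\Big)=[k(\mathrm{root})=0]\sum_{j=0}^r(-1)^j\binom{\nu(\mathbf k)}j.\tag{3}$$

*Proof.* The cases $\mathbf k=\mathbf 0$ and $k(\mathrm{root})\neq0$ are clear. In the remaining case it suffices to prove that $1\le\nu(\mathbf k)\le r$.

For a leaf $i$ with $k_i\ne0$, let $\pi(i)$ be its nearest ancestor with zero sum. Then $\mathbf k$ cancels at $\pi(i)$, so $\nu(\mathbf k)\ge1$.

Conversely, if $\mathbf k$ cancels at $v$, at least two children of $v$ have non-zero sums. Every internal vertex with a non-zero sum has a child with a non-zero sum. Going down from these two children we reach two distinct leaves that $\pi$ maps to $v$. Hence $2\nu(\mathbf k)\le h$. □

This way of saving a factor two in the exponent was suggested by Alon's decomposition of the complete $h$-uniform hypergraph into $O(d^{\lfloor h/2\rfloor})$ complete $h$-partite ones [1].

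#### 3.2.2 Main results

The first design is a signed combination of subgroups whose orders do not grow with $d$.

**Theorem 1.** *Let $h,q\ge2$, $r=\lfloor h/2\rfloor$ and $d>r$. There is a weighted design $D\subseteq D(q)$ with*
$$|D|\le q^{2r+1}\binom{d-1}r,\qquad \|D\|\le\sum_{j=0}^r2^j\binom{d-1}j,$$
*such that $\widehat D(\mathbf k)=[\mathbf k\equiv\mathbf 0 \bmod q]$ whenever $|\mathfrak u_{\mathbf k}|\le h$. In particular $D$ is $(h,q-1)$-free.*

*Proof.* Apply Lemma 1 in $\mathbb Z/q\mathbb Z$ to a binary tree. It has $d-1$ internal vertices $v$, each with two children $v'$ and $v''$. Then (3) reads
$$[\mathbf k\equiv\mathbf 0]=[k(\mathrm{root})\equiv0]\sum_{|R|\le r}\ \prod_{v\in R}\Big([k(v')\equiv0]\,[k(v'')\equiv0]-[k(v)\equiv0]\Big),\tag{4}$$
where $R$ ranges over sets of internal vertices.

For a set $S$ of vertices, let $G_S$ be the group generated by the points $\mathbf 1_v/q$, $v\in S$, with equal weights of sum 1. Its transform is $\widehat G_S(\mathbf k)=\prod_{v\in S}[k(v)\equiv0]$. So the term $R$ in (4) expands into $2^{|R|}$ terms $\pm\widehat G_S(\mathbf k)$. Let $D$ be the corresponding signed sum of the groups $G_S$. The bound on $\|D\|$ follows.

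Since $\mathbf 1_v=\mathbf 1_{v'}+\mathbf 1_{v''}$, each of these groups lies in the group generated by the root and the children of some $r$ internal vertices. There are $\binom{d-1}r$ such groups, each of order at most $q^{2r+1}$. □

Thus $D$ is an orthogonal array of strength $h$ with signed rows. By Proposition 1 its size is optimal up to a constant factor. However, the bound on $\|D\|$ grows like $d^r$. The main result removes this growth.

**Theorem 2.** *Let $h\ge2$, $N\ge1$ and $r=\lfloor h/2\rfloor$. For all integers $d\ge2$ and $m\ge1$ there is an $(h,N)$-free weighted design $D\subseteq D(2hN+1)$ with*
$$|D|\le m^r\,d^{\,r+C/m}\exp\big(C\sqrt{\log d}\big),\qquad\|D\|\le Cm^r .$$
*In particular, for every $\varepsilon>0$ there are $(h,N)$-free designs with $|D|=O(d^{r+\varepsilon})$ and $\|D\|=O(1)$, the constants depending only on $h$, $N$ and $\varepsilon$.*

*Proof.* We use a tree of depth $m$. On each level, the number of cancellations is a polynomial of bounded degree in $\mathbf k$. Instead of adding it up vertex by vertex, we use a Behrend set to write each of its terms as an average of products of linear forms. Taking an average does not increase the total weight. The details are in Appendix A.2. □

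The choice $m=\lceil\sqrt{\log d}\rceil$ gives $|D|\le d^r\exp(C\sqrt{\log d})$ with $\|D\|\le C(\log d)^{r/2}$.

#### 3.2.3 Back to the classic FAST

With equal weights on one cyclic group we obtain less.

**Theorem 3.** *Let $h\ge3$ and $N\ge1$. For every $d\ge2$, criterion (2) has a solution with*
$$n\le d^{\,h-2}\exp\big(C\sqrt{\log d}\big).$$

*Proof.* See Appendix A.3. □

The cases $h=3$ and $h=4$ recover the results of Behrend and Ruzsa, and their exponents are optimal. The case $h=4$ covers the frequency sets tabulated in [21]. For $h\ge6$ the theorem improves on the exponent of [23]. Table 1 summarizes the situation.

| $h$ | 3 | 4 | 5 | 6 | 7 | 8 | 12 |
|---|---|---|---|---|---|---|---|
| earlier groups and arrays | 1 | 2 | 3 | 21/5 | 31/6 | 43/7 | 111/11 |
| cyclic groups (Theorem 3) | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
| bounded signed weights (Theorem 2) | 1 | 2 | 2 | 3 | 3 | 4 | 6 |
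| lower bound (Proposition 1) | 1 | 2 | 2 | 3 | 3 | 4 | 6 |

Table 1: Exponent of $d$ in the size of $(h,N)$-free designs, valid for every fixed $N$, up to an arbitrarily small $\varepsilon$.

**Remark 1.** For $h=3$ and $N\ge2$, criterion (2) forces the $\omega_i$ to be distinct modulo $n$ and free of three-term progressions. Roth's theorem [16] then gives $n/d\to\infty$. So the size $O(d)$ of Theorem 1 is out of reach of the classic FAST.

## 4 Error analysis

In this section $1\le t\le s$ and $r=\lfloor(s+t)/2\rfloor$.

### 4.1 Error bounds

**Proposition 2.** *Let $D$ be $(s+t,2N)$-free and let $1\le|\mathfrak u|\le t$.*

*i) If $f\in\mathcal P(s,N)$, then $\widehat{\mathrm V}_{\mathfrak u}(f,D)=\mathrm V_{\mathfrak u}(f)$.*

*ii) If $f$ is bounded and measurable, then*
$$\big|\widehat{\mathrm V}_{\mathfrak u}(f,D)^{1/2}-\mathrm V_{\mathfrak u}(f)^{1/2}\big|\le\big(1+(2N)^{t/2}\|D\|\big)\inf_{g\in\mathcal P(s,N)}\sup|f-g|.$$

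*iii) If $f\in L^2$ and $\boldsymbol\varphi$ is a uniform random shift of the torus, then*
$$\mathbb E\big|\widehat{\mathrm V}_{\mathfrak u}(f,D+\boldsymbol\varphi)^{1/2}-\mathrm V_{\mathfrak u}(f)^{1/2}\big|^2\le\big(1+(2N)^{t}\|D\|^2\big)\,\rho_{s,N}(f).$$

*Proof.* If $\mathbf k'\in K(s,N)$ and $\mathbf k\in K_{\mathfrak u}$, then $\mathbf k'-\mathbf k\in K(s+t,2N)$. So (1) gives $\widehat{\mathrm c}_{\mathbf k}=\mathrm c_{\mathbf k}$ on $\mathcal P(s,N)$, which proves i).

The two square roots in ii) are seminorms that agree on $\mathcal P(s,N)$. They are at most $(2N)^{t/2}\|D\|\sup|f|$ and $\sup|f|$ respectively, and ii) follows.

For iii), note that $D+\boldsymbol\varphi$ is also $(s+t,2N)$-free. Let $g$ be the orthogonal projection of $f$ on $\mathcal P(s,N)$. For $\mathbf k\in K_{\mathfrak u}$,
$$\widehat{\mathrm c}_{\mathbf k}(f,D+\boldsymbol\varphi)-\mathrm c_{\mathbf k}(f)=\widehat{\mathrm c}_{\mathbf k}(f-g,D+\boldsymbol\varphi).$$
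By Minkowski's inequality its mean square is at most $\|D\|^2\rho_{s,N}(f)$. The coefficients with $\mathfrak u_{\mathbf k}=\mathfrak u$ and $\mathbf k\notin K_{\mathfrak u}$ have squared sum at most $\rho_{s,N}(f)$. The triangle inequality in $\ell^2$ concludes the proof. □

With the designs of Theorem 2 for fixed $\varepsilon$, the factors in ii) and iii) do not depend on $d$. The error is controlled by the neglected part of the model alone.

**Remark 2.** Suppose that each run carries independent centered noise of variance $\sigma^2$. Repeat the point $\mathbf x$ exactly $\lceil |D|\,|w(\mathbf x)|/\|D\|\rceil$ times and average the outputs. This takes at most $2|D|$ runs, and each $\widehat{\mathrm c}_{\mathbf k}$ then has variance at most $\sigma^2\|D\|^2/|D|$. For bounded $\|D\|$, this is the precision of an orthogonal array of the same size, up to a constant factor.

### 4.2 Minimal number of runs

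The exponent obtained above cannot be improved by changing the estimator.

**Proposition 3.** *Let $d>r$. Let $n^*$ be the least number of runs with which a deterministic, possibly adaptive, method returns $\mathrm V_{\mathfrak u}(f)$ for all $1\le|\mathfrak u|\le t$ and all $f\in\mathcal P(s,N)$. Then*
$$N^r\binom dr\le n^*\le(2N+1)^{2r+1}\binom{d-1}r .$$

*Proof.* The upper bound follows from Theorem 1 with $q=2N+1$ and Proposition 2.

For the lower bound, suppose that the method evaluates the zero function at fewer than $N^r\binom dr$ points. Some complex polynomial $g\ne0$ with spectrum in $E_r$ vanishes at all of them. Choose $\mathbf k$ with $\mathrm c_{\mathbf k}(g)\neq0$, and split it as $\mathbf k'+\mathbf k''$ with disjoint supports of sizes $t$ and $r-t$.

The polynomial $g(\mathbf x)\,\mathrm e(-\mathbf k''\cdot\mathbf x)$ has spectrum in $K(2r-t,N)\subseteq K(s,N)$ and a non-zero coefficient at $\mathbf k'$. So its real part or its imaginary part is a model in $\mathcal P(s,N)$ with a positive partial variance of order $t$. The method cannot distinguish this model from zero. □

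For $t=s$ one also obtains the total variance, and hence all the Sobol' indices. The order $d^s$ is then that of a complete fit. The gain over a complete fit occurs for $t<s$. In that case the ratios between indices are exact, and their common denominator has to be estimated separately.

### 4.3 Non-periodic polynomial models

Let $\mathcal Q(s,N)$ be the algebraic polynomials of degree at most $N$ in each variable whose monomials involve at most $s$ variables.

**Proposition 4.** *There is a trigonometric polynomial $\phi$ with values in $(0,1)$, depending only on $N$, with the following property. For every $f\in\mathcal Q(s,N)$, the function $\mathcal Lf(\mathbf x)=f(\phi(x_1),\dots,\phi(x_d))$ belongs to $\mathcal P(s,N\deg\phi)$ and has the same partial variances as $f$.*

*Proof.* See Appendix A.4. □

Apply the estimator to $\mathcal Lf$, with $N\deg\phi$ in place of $N$. Items i) and ii) of Proposition 2 then hold for the class $\mathcal Q(s,N)$, by the same seminorm argument. The exponent of $d$ is unchanged.

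## 5 Illustrations

Take $h=3$ and the tree whose internal vertices are the sets $\{1,\dots,i\}$, $2\le i\le d$. Let $X$, $Y$, $Z$ be independent and uniform on $[0,1]$. Lemma 1, applied in $\mathbb Z$, gives
$$\int f=\mathbb E f(Z,\dots,Z)+\sum_{i=2}^d\mathbb E\big[f(X,\dots,X,Y,Z,\dots,Z)-f(X,\dots,X,X,Z,\dots,Z)\big],$$
where the two arguments in the bracket differ in position $i$. The two sides define measures whose three-dimensional marginals have the same Fourier coefficients. The formula therefore holds for every finite sum of bounded Borel functions of three inputs. It replaces $\binom d3$ triple integrals by $2d-1$ integrals of dimension at most three. For $d=3$ and $f(\mathbf x)=x_1x_2x_3$, it reads
$$\tfrac18=\tfrac14+\big(\tfrac18-\tfrac16\big)+\big(\tfrac16-\tfrac14\big).$$

Next take $d=100$, $N=1$ and $s=4$. The model has $64\,053\,201$ coefficients. By Proposition 3, its 100 first-order partial variances are determined by at most $3^5\binom{99}2=1\,178\,793$ runs.

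## 6 Conclusions

With signed weights, the smallest designs free of interferences have size of order $d^{\lfloor h/2\rfloor}$. Requiring a bounded total weight does not change the exponent. This settles the order in $d$ of the deterministic cost of computing low-order partial variances exactly in trigonometric models of fixed degree.

The constants in Theorems 2 and 3 grow quickly with $h$ and $N$, so these two results are asymptotic. We have not closed the gap for positive weights. For subgroups with $h\ge5$ and arbitrary $N$, the best exponent is only known to lie between $\lfloor h/2\rfloor$ and $h-2$.

## A Proofs

### A.1 Behrend sets

We need Behrend's construction [2] in the following form. Its use to isolate the diagonal of a multilinear form is borrowed from fast matrix multiplication [6].

**Lemma 2.** [Behrend] *Let $\Delta\ge2$ be an integer. There is a constant $C_\Delta$ such that, for every $d\ge2$, one can find integers $L,M$ and vectors $\mathbf s_1,\dots,\mathbf s_d\in\mathbb Z^M$ with*
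$$L\le\exp\big(C_\Delta\sqrt{\log d}\big),\qquad L^M\le d\exp\big(C_\Delta\sqrt{\log d}\big),$$
*and, for all $2\le p\le\Delta$,*
$$\mathbf s_{a_1}+\dots+\mathbf s_{a_{p-1}}\equiv(p-1)\mathbf s_{a_p}\pmod L\iff a_1=\dots=a_p.$$

*Proof.* Put $x=\sqrt{\log d}$, $Q=\lceil e^x\rceil$, $M=\lceil x\rceil+5$ and $L=\Delta Q$. The bounds on $L$ and $L^M$ follow from $Q\le2e^x$ and $M\le x+6$.

The squared Euclidean norm takes at most $MQ^2$ values on $\{0,\dots,Q-1\}^M$. Since $Q^3\ge M$, some sphere contains at least $Q^{M-2}/M\ge d$ of these vectors. Choose $d$ distinct vectors on it.

Both sides of the congruence have entries in $[0,L)$, so it is an equality. It says that $\mathbf s_{a_p}$ is the mean of points of its own sphere. By strict convexity all these points coincide. □

### A.2 Proof of Theorem 2

Put $H=hN$ and $q=2H+1$. A function $F$ on $K(h,N)$ is said to have *cost* $(n,W)$ if
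$$F(\mathbf k)=\sum_{j}w_j\,\mathrm e(\mathbf k\cdot\mathbf x_j)$$
with at most $n$ points $\mathbf x_j\in D(q)$ and complex weights such that $\sum_j|w_j|\le W$. Costs add under sums and multiply under products, componentwise. An average of $J$ functions of cost $(n,W)$ has cost $(Jn,W)$.

We must bound the cost of $[\mathbf k=\mathbf 0]$. As $K(h,N)$ is symmetric, the conjugate weights represent this function too, so in the end we may keep their real parts. The proof has three parts.

**First part (linear forms).** *If $\mathbf z\in\mathbb C^d$ has entries of modulus at most 1 that take at most $\Lambda$ distinct values, then $\mathbf k\mapsto\mathbf k\cdot\mathbf z$ has cost $(2\Lambda q,6qH)$.*

By Fourier inversion on $\mathbb Z/q\mathbb Z$, there are numbers $a_j$ with $|a_j|\le H$ such that
$$y=\sum_{j=0}^{q-1}a_j\,\mathrm e(jy/q)\quad\text{for all integers }|y|\le H.$$
For any set $A$ we have $|\mathbf k\cdot\mathbf 1_A|\le H$. Hence $\mathbf k\cdot\mathbf 1_A$ has cost $(q,qH)$, the points being $j\mathbf 1_A/q$.

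A real vector $\mathbf z$ with values $\lambda_1<\lambda_2<\cdots$ in $[-1,1]$ can be written
$$\mathbf z=\lambda_1\mathbf 1_{\{1,\dots,d\}}+\sum_{j\ge2}(\lambda_j-\lambda_{j-1})\,\mathbf 1_{\{i\,\mid\, z_i\ge\lambda_j\}}.$$
There are at most $\Lambda$ terms, and the absolute values of their coefficients add up to at most 3. Applying this to the real and imaginary parts proves the claim.

**Second part (one level of the tree).** Let $b=\lceil d^{1/m}\rceil\le2d^{1/m}$. For $0\le l\le m$, the vertices of level $l$ are the classes of inputs $i$ having the same value of $\lceil i/b^l\rceil$. The children of a vertex are the classes of the level below that it contains. Level 0 consists of the leaves, and level $m$ of the root.

Fix $l\ge1$, and let $\nu_l(\mathbf k)$ be the number of vertices of level $l$ at which $\mathbf k$ cancels. We show that
$$\nu_l\ \text{ has cost }\ \Big(d\,b^{C}\exp\big(C\sqrt{\log d}\big),\ C\Big).\tag{A.1}$$

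For $v$ of level $l$, put $\sigma(v)=\sum_{v'}k(v')^2$, the sum being over the children of $v$. The numbers $k(v)$ and $\sigma(v)$ are integers with $|k(v)|\le H$ and $0\le\sigma(v)\le H^2$. Therefore
$$[\mathbf k\text{ cancels at }v]=\prod_{j=1}^H\Big(1-\frac{k(v)^2}{j^2}\Big)\cdot\Big(1-\prod_{j=1}^{H^2}\Big(1-\frac{\sigma(v)}j\Big)\Big).$$
The last factor has no constant term. So $\nu_l$ is a linear combination, with coefficients depending only on $H$, of the functions
$$F_{a,c}(\mathbf k)=\sum_{v\text{ of level }l}k(v)^a\,\sigma(v)^c,\qquad0\le a\le2H,\quad1\le c\le H^2.$$

Let $p=a+2c$, so that $2\le p\le\Delta:=2H+2H^2$. Write $\alpha(i)=\lceil i/b^l\rceil$ and $\beta(i)=\lceil i/b^{l-1}\rceil$. Two inputs below the same vertex of level $l$ lie below the same child if and only if their values of $\beta$ agree modulo $b$. Expanding the powers gives
$$F_{a,c}(\mathbf k)=\sum_{i_1,\dots,i_p}k_{i_1}\cdots k_{i_p}\,[\alpha(i_1)=\dots=\alpha(i_p)]\prod_{j=1}^c[\beta(i_{2j-1})\equiv\beta(i_{2j}) \bmod b].\tag{A.2}$$

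By Lemma 2 and the orthogonality of characters,
$$[\alpha(i_1)=\dots=\alpha(i_p)]=\frac1{L^M}\sum_{\mathbf y\in(\mathbb Z/L\mathbb Z)^M}\mathrm e\Big(\frac{-(p-1)\,\mathbf y\cdot\mathbf s_{\alpha(i_p)}}L\Big)\prod_{j=1}^{p-1}\mathrm e\Big(\frac{\mathbf y\cdot\mathbf s_{\alpha(i_j)}}L\Big),$$
and likewise
$$[\beta(i)\equiv\beta(i')\bmod b]=\frac1b\sum_{y=0}^{b-1}\mathrm e\Big(\frac{y\beta(i)}b\Big)\,\mathrm e\Big(\frac{-y\beta(i')}b\Big).$$

After substitution in (A.2), the sums over $i_1,\dots,i_p$ separate. Thus $F_{a,c}$ is the average of $L^Mb^c$ products
$$(\mathbf k\cdot\mathbf z_1)\cdots(\mathbf k\cdot\mathbf z_p),$$
in which all entries of the $\mathbf z_j$ are $(Lb)$-th roots of unity. By the first part, $F_{a,c}$ has cost
$$\big(L^Mb^c(2Lbq)^p,\ (6qH)^p\big).$$
The bounds of Lemma 2 now give (A.1).

**Third part (conclusion).** By (A.1) and $\nu=\nu_1+\dots+\nu_m$, each factor $1-\nu/j$ in (3) has cost
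$$\Big(m\,d^{\,1+C/m}\exp\big(C\sqrt{\log d}\big),\ Cm\Big).$$
Since $|k(\mathrm{root})|<q$, we also have
$$[k(\mathrm{root})=0]=\frac1q\sum_{j=0}^{q-1}\mathrm e\big(j\,k(\mathrm{root})/q\big),$$
which has cost $(q,1)$. Multiplying these $r+1$ costs and applying Lemma 1 in $\mathbb Z$ gives the stated bounds. For the last assertion of the theorem, take $m=\lceil2C/\varepsilon\rceil$. □

### A.3 Proof of Theorem 3

As in [23], we impose one power sum fewer than the Vandermonde argument requires, so that only finitely many affine types of relations survive. We then exclude these types by placing the inputs on a complex sphere. It suffices to treat large $d$, since small values are covered by increasing $C$. The proof has four parts.

**First part (shapes).** Let $\mathcal K$ be the finite set of vectors $\boldsymbol\kappa\in\mathbb Z^h$ with $1\le|\kappa_i|\le N$ and $\sum_i\kappa_i=0$. A *shape* over a field is a tuple of distinct elements $\beta_1=0,\ \beta_2=1,\ \beta_3,\dots,\beta_h$ such that, for some $\boldsymbol\kappa\in\mathcal K$,
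$$\sum_{i=1}^h\kappa_i\beta_i^{\,j}=0\qquad\text{for }0\le j\le h-2.\tag{A.3}$$
The system (A.3) is invariant under affine changes of the $\beta_i$.

Over $\mathbb C$, the Jacobian matrix $(j\kappa_i\beta_i^{j-1})_{1\le j\le h-2,\ 3\le i\le h}$ is invertible at every shape, by Vandermonde's formula. So the complex shapes are isolated solutions of finitely many polynomial systems over $\mathbb Q$. They are finite in number and have algebraic entries.

Choose a non-zero $\Pi\in\mathbb Z[T]$ that vanishes at 0, at 1 and at all these entries. A first-order statement true in $\mathbb C$ is true in all algebraically closed fields of large enough characteristic (the Lefschetz principle, see [13]). Hence, in every field of large enough characteristic, the entries of a shape are roots of $\Pi$.

**Second part (a sphere).** Let $\mathcal Z$ be the set of complex roots of $\Pi$ and let $a$ be its leading coefficient. Let $\mathcal O$ be the ring of integers of its splitting field, and $g$ the degree of this field. The ring $\mathcal O$ contains $a\mathcal Z$ and is stable under complex conjugation.

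Put $x=\sqrt{\log d}$. Take a prime $p\in[e^x,2e^x]$ and a prime ideal $\mathfrak p$ above it. The residue field $\mathbb F_P$ satisfies $p\le P\le p^g$. For large $d$, the first part applies in characteristic $p$, and $p>\max(hN,|a|)$. Moreover, none of the finitely many non-zero numbers $\sum_i\kappa_i\beta_i^j$, with $\boldsymbol\kappa\in\mathcal K$, $\beta_i\in\mathcal Z$ and $j\le h-2$, vanishes modulo $\mathfrak p$.

Fix a $\mathbb Z$-basis of $\mathcal O$, and let $\mathcal B$ be the set of elements with coordinates in $[0,cP^{1/g})$. Then $|\mathcal B|\ge c^gP$. A non-zero element of $\mathfrak p$ has absolute norm at least $P$. So, for a small enough constant $c\in(0,1)$, all $b,b',b''\in\mathcal B$ and all $\beta\in\mathcal Z$ satisfy
$$a(b-b'')-a\beta(b'-b'')\in\mathfrak p\ \Longrightarrow\ b-b''=\beta(b'-b'').\tag{A.4}$$
Taking $\beta=0$ shows that reduction modulo $\mathfrak p$ is injective on $\mathcal B$.

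Let $M=\lceil\log d/\log P\rceil+M_0$, where $M_0>3+g\log(1/c)$ is a fixed integer. Then
$$M\le x+M_0+1\qquad\text{and}\qquad P^M\le d\,e^{Cx}.$$
For $\mathbf b\in\mathcal B^M$, the squared Hermitian norm $\sum_lb_l\overline{b_l}$ is an element of $\mathcal O$ with coordinates $O(MP^{2/g})$. It therefore takes at most $CM^gP^2$ values. For large $d$,
$$\frac{(c^gP)^M}{CM^gP^2}\ge d\,\frac{e^{(M_0-2)x}\,c^{gM}}{CM^g}\ge d.$$
Hence there are distinct vectors $\mathbf b_1,\dots,\mathbf b_d\in\mathcal B^M$ with the same Hermitian norm. Identify $\mathbb F_P^M$ with $\mathbb F_{P^M}$ as a vector space over $\mathbb F_P$. Let $\xi_1,\dots,\xi_d$ be the reductions of these vectors. They are distinct.

**Third part (no short relation).** Define
$$\mathbf z_i=(1,\xi_i,\dots,\xi_i^{h-2})\in\mathbb F_p\times\mathbb F_{P^M}^{\,h-2}.$$
Suppose that $\sum_ik_i\mathbf z_i=\mathbf 0$ for some non-zero $\mathbf k\in K(h,N)$. Any $h-1$ of the $\mathbf z_i$ are linearly independent, so $\mathbf k$ has exactly $h$ non-zero entries. After relabelling, these are $k_1,\dots,k_h$. Their sum is zero because $p>hN$.

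The numbers $(\xi_i-\xi_1)/(\xi_2-\xi_1)$, $i\le h$, form a shape. They are thus the reductions of distinct roots $\beta_i\in\mathcal Z$. By the choice of $p$, these roots satisfy (A.3) in $\mathbb C$ with $\kappa_i=k_i$. Applying (A.4) to each coordinate gives
$$\mathbf b_i=\mathbf b_1+\beta_i(\mathbf b_2-\mathbf b_1),\qquad1\le i\le h.$$

The function $\beta\mapsto\|\mathbf b_1+\beta(\mathbf b_2-\mathbf b_1)\|^2$ has the form $A|\beta-\beta_0|^2+A'$ with $A>0$. It takes the same value at all the $\beta_i$, so they lie on a circle. An affine map sends them to distinct points $\gamma_i$ of the unit circle, and
$$\sum_{i=1}^hk_i\gamma_i^j=0\quad\text{for }0\le j\le h-2.$$
The conjugate of the equation $j=1$ is the equation $j=-1$. We now have $h$ consecutive powers, and Vandermonde's formula forces $\mathbf k=\mathbf 0$. This is a contradiction.

**Fourth part (a cyclic group).** The $\mathbf z_i$ lie in a vector space over $\mathbb F_p$ of dimension $R\le Cx$, and $p^R\le d^{h-2}e^{Cx}$. Write their coordinates as $z_{il}\in\{0,\dots,p-1\}$, and set
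$$B=hNp,\qquad\omega_i=\sum_{l=0}^{R-1}z_{il}B^l,\qquad n=B^R\le d^{h-2}e^{Cx}.$$
For $\mathbf k\in K(h,N)$, the integers $\sum_ik_iz_{il}$ are smaller than $B$ in absolute value. If $\mathbf k\cdot\boldsymbol\omega\equiv0\pmod n$, successive reductions modulo $B$ show that they all vanish. The third part then gives $\mathbf k=\mathbf 0$. □

### A.4 Proof of Proposition 4

Let $J=2N$. Let $y_1,\dots,y_J\in(0,1)$ and $p_1,\dots,p_J>0$ be the nodes and weights of the Gauss–Legendre rule. Cut the circle into arcs of lengths $p_l$, and let $\psi_{l,M}$ be the $M$-th Fejér mean of the indicator of the $l$-th arc. These trigonometric polynomials are non-negative and add up to 1. As $M\to\infty$, they converge almost everywhere to the indicators.

Hence the coefficients of the polynomial map
$$\Phi_M(\mathbf z)=\Big(\int_0^1\Big(\sum_lz_l\psi_{l,M}\Big)^j\Big)_{1\le j\le J}$$
converge to those of $\Phi(\mathbf z)=\big(\sum_lp_lz_l^j\big)_{1\le j\le J}$. The Jacobian matrix of $\Phi$ at $\mathbf y$ is invertible, by Vandermonde's formula. Apply the implicit function theorem with the coefficients as parameters. For large $M$ it gives $\mathbf z\in(0,1)^J$ with $\Phi_M(\mathbf z)=\Phi(\mathbf y)$.

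The function $\phi=\sum_lz_l\psi_{l,M}$ takes values in $(0,1)$, and its law has the same first $2N$ moments as the uniform law. The two laws thus share their orthonormal polynomials up to degree $N$. Expanding $f\in\mathcal Q(s,N)$ in products of these polynomials shows that $\mathrm V_{\mathfrak u}(\mathcal Lf)=\mathrm V_{\mathfrak u}(f)$ for all $\mathfrak u$. Finally, each monomial of $f$ is mapped into $\mathcal P(s,N\deg\phi)$. □
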